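# Distributionally Robust Structure Learning without a Norm Constraint: Implicit Sparsity and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a Wasserstein ambiguity set, with no norm constraint, can recover the graph of a Markov network from fewer samples than nodes. For the Hamming cost on features one expects that it cannot, since the continuous analogue is $\ell_\infty$-regularized logistic regression. We prove that on binary networks the exact discrete estimator behaves differently. With $m$ samples, $n$ nodes and $\ln n\ll m\ll n$, it splits into a flat part that interpolates the noise and a nearly sparse part that minimizes an explicit $\ell_1$-type risk. As a result, $O(\ln n)$ samples suffice for all forests of width $\lambda<1/2$, and for all graphs of width $\lambda<1/3$ with couplings of equal magnitude. The continuous analogue needs $\Omega(n)$ samples on the same models. The constant $1/2$ is sharp: above it, there is a tree on which every radius and every threshold fail throughout this range of $m$. With the customary radius $\varepsilon_0/\sqrt m$ and $\lambda<1/4$, the critical sample size for forests is $n^{4\lambda+o(1)}$.

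## 1 INTRODUCTION

The graph of a Markov network of bounded width can be learned from a number of samples logarithmic in the number of nodes. Convex methods achieve this by regressing each node on the others under an explicit $\ell_1$-type constraint or penalty (Ravikumar et al., 2010; Vuffray et al., 2016; Wu et al., 2019).

Li et al. (2022) proposed distributionally robust optimization (DRO) as an alternative. Their estimator minimizes the worst-case logistic loss over a Wasserstein ball with Hamming cost, and its parameters are unrestricted. Their sample complexity theorem, however, adds the norm constraint back, and it holds even at radius zero. It therefore says nothing about the following question: *what does the ambiguity set learn on its own?*

Norm duality suggests that it learns very little. The Hamming cost is an $\ell_1$ cost, so the associated penalty is the $\ell_\infty$ norm, which favors dense solutions. This reasoning misses the fact that a spin can be flipped only once. If the margins are large, a few coefficients can exceed all the others for free, because flipping their features cannot use up the margin. The total $\ell_1$ mass of these coefficients is bounded in terms of the margin. An $\ell_1$ constraint thus appears although none was imposed, and we compute it exactly.

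**Contribution.** For binary networks, we obtain the following. (1) We identify the population problem that the unconstrained estimator solves in high dimension. (2) We prove graph recovery from $O(\ln n)$ samples. To our knowledge this is the first guarantee for the unconstrained estimator that is sublinear in $n$. It separates the discrete formulation exponentially from its continuous relaxation. (3) We prove a converse that holds simultaneously for all minimizers and thresholds. On forests it matches the positive result, giving the critical width $1/2$ and the critical exponent $4\lambda$.

### 1.1 Related Work

With continuous features and fixed labels, Wasserstein DRO logistic regression equals dual-norm regularization (Shafieezadeh-Abadeh et al., 2015). Selvi et al. (2022) and Belbasi et al. (2023) showed that no such identity holds for discrete features, and reported empirical gains from respecting discreteness. Our results give a statistical separation between the two formulations. Li and Ziebart (2023) studied DRO for Bayesian network skeletons, again under a norm bound.

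For unbounded features, small radii are known to produce maximum-margin classifiers (Ho-Nguyen and Wright, 2020) or minimum-norm interpolants (Stefansson et al., 2026). Shamir (2022) showed that, given many uninformative features, the Euclidean maximum-margin classifier minimizes a squared hinge loss on a fixed block of informative ones. The squared hinge in our limit arises by his mechanism. The $\ell_1$ term, its dependence on the radius, and its ability to select unknown coordinates are new.

Our interpolation lemma is a version of Kashin's representation (see Lyubarskii and Vershynin, 2010), proved by the usual net argument. The link between least squares and the structure of discrete trees is due to Loh and Wainwright (2013). Bento and Montanari (2009) found coupling thresholds for the failure of explicitly $\ell_1$-regularized logistic regression, caused by loss of incoherence.

## 2 PRELIMINARIES

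### 2.1 Notations

For an affine function $f(x)=f_0+\sum_jf_jx_j$ on the cube $\{\pm1\}^{n-1}$, we write $|f|_p$ for the $\ell_p$ norm of its slopes $(f_j)_{j\ge1}$. We also write $\|f\|=\max_x|f(x)|=|f_0|+|f|_1$. Let $\ell(z)=\ln(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$.

The average over the $m$ samples is $\hat{\mathbb E}$, and $\|\beta\|_m=(\hat{\mathbb E}\beta^2)^{1/2}$ for $\beta\in\mathbb R^m$. Functions of a sample are identified with their vectors of values. Positive constants $c,C$ depend only on the width bound $\lambda$ and may change from line to line.

### 2.2 Binary Pairwise Markov Networks

A binary pairwise network is a law on $\{\pm1\}^n$ proportional to $\exp(\sum_{s<t}J_{st}z_sz_t+\sum_s\theta_sz_s)$. Its edges are the pairs with $J_{st}\neq0$.

**Assumption 1.** *The width $\max_s(\sum_t|J_{st}|+|\theta_s|)$ is at most $\lambda<1$. Every edge has $|J_{st}|\ge\eta>0$.*

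We fix a node, the *root*. Its spin is $Y$, its field is $\theta$, its couplings are $J_j$, and its neighborhood is $S$. The other spins form $X$, and $\tilde x=x-\mathbb EX$. The data are i.i.d. copies $(x_i,y_i)$, $i\in[m]$.

Given the other spins, each spin takes each value with probability at least $\sigma(-2)>1/9$. Assumption 1 also implies Dobrushin's condition, and hence the following.

**Fact 1** (Föllmer, 1982; Külske, 2003). *Let $\Delta=\sum_{r\ge0}|J|^r$, where $|J|=(|J_{st}|)$. Let $o_s(F)$ be the largest change in $F$ caused by flipping spin $s$. Then*
$$|\mathrm{Cov}(F,F')|\le\tfrac14\sum_{s,t}o_s(F)\Delta_{st}o_t(F'),\qquad \mathbb P(|F-\mathbb EF|\ge u)\le2e^{-cu^2/\sum_so_s(F)^2}.$$

For affine $f$, this fact and conditioning on all but one spin give
$$c|f|_\infty^2\le\mathrm{Var}\,f(X)\le C|f|_2^2.\tag{1}$$

### 2.3 Distributionally Robust Learning

For a binary alphabet, the estimator of Li et al. (2022, Definition 4) minimizes $\sup_{\mathbb Q}\mathbb E^{\mathbb Q}\ell(Yf(X))$ over all affine $f$. Here $\mathbb Q$ ranges over laws on $\{\pm1\}^n$ within 1-Wasserstein distance $\varepsilon>0$ of the empirical law, for the cost $\|x-x'\|_1+\kappa\mathbf 1\{y\ne y'\}$. By linear programming duality, the problem is
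$$\min_{f,\ \gamma\ge0}\ \gamma\varepsilon+\hat{\mathbb E}\Lambda,\qquad \Lambda_i=\max_{x,y}\big[\ell(yf(x))-\gamma\|x-x_i\|_1-\gamma\kappa\mathbf 1\{y\ne y_i\}\big].\tag{2}$$
They show how to evaluate the inner maximum by sorting.

Unless stated otherwise $\kappa=\infty$, which forces $y=y_i$. Proposition 1 explains this choice. If both labels occur, the ball contains a law of full support, so minimizers $(\hat f,\gamma)$ exist.

**Definition 1.** *A function $f$ separates if $\min_{j\in S}|f_j|>\max_{j\notin S}|f_j|$.*

Thresholding $f$ can recover $S$ only if $f$ separates, however the threshold is chosen.

## 3 IMPLICIT SPARSITY OF THE ROBUST ESTIMATOR

In this section we describe the minimizers of Eq. (2). All proofs are in the supplementary material. For an accuracy $0<\delta\le\delta_0(\lambda)$, we work in the window
$$\delta^{-2}\ln n+\delta^{-4}\le m\le\delta^3n.\tag{3}$$
The statements of this section hold on one event $\mathcal E_\delta$ of probability at least $1-n^{-3}$, which does not depend on $\varepsilon$ or $\kappa$. Define
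$$N=\sqrt{\frac2{\pi m}}\sum_j\sqrt{\mathrm{Var}X_j},\qquad M=\ln\frac N\varepsilon,\qquad \rho=\begin{cases}(\ln N)/M,&\varepsilon<1,\\1,&\varepsilon\ge1.\end{cases}$$
Note that $N\asymp n/\sqrt m$.

### 3.1 Formulations That Fail

**Proposition 1.** *(a) Suppose the adversary may move $x$ anywhere in $\mathbb R^{n-1}$, so that the objective becomes $\hat{\mathbb E}\ell(Yf(X))+\varepsilon|f|_\infty$. Then every minimizer has at least $c\sqrt n$ slopes tied for the largest magnitude.*

*(b) Suppose $0<\kappa\le cN$ in Eq. (2). If $\varepsilon\ge\kappa/2$, then $f=0$ is a minimizer. Otherwise, for every $j$, some minimizer has its slope of strictly largest magnitude at $j$.*

Degrees are at most $\lambda/\eta$. So for large $n$ the continuous relaxation fails at every non-isolated node, whatever the radius. A fixed finite label cost leaves the neighborhood undetermined.

### 3.2 The Limiting Problem

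Define
$$\psi_f(x,y)=\max\{0,\ 1-yf(x),\ \rho+|f|_1-yf_0\},\qquad \Phi_\rho(f)=\mathbb E\,\psi_f(X,Y)^2.$$
The function $\Phi_\rho$ is convex. Let $\Phi^*$ be its minimum.

**Theorem 1.** *Let $M\ge\delta^{-2}$ and $CN\le\kappa\le\infty$. For every minimizer $\hat f$ of Eq. (2), there is an affine $\bar f$ with at most $\lceil\delta^{-2}\rceil$ nonzero slopes such that*
$$\|\bar f\|\le C,\qquad|\hat f/M-\bar f|_\infty\le C\delta,\qquad\Phi_\rho(\bar f)\le\Phi^*+C\delta.$$

The idea is as follows. Clipping the slopes of $\hat f$ at $\pm\gamma$ gives a flat part, whose features are never worth flipping for its sake alone. This part can add a bounded vector $b$ to the margins at the price $\gamma\approx\|b\|_m/N$. The clean margins must be about $M$ for the loss to be negligible against $\gamma\varepsilon$. After the large coordinates are flipped, the margins must still be about $\rho M$, or else those flips pay. If the unclipped remainder is $Mf$, these requirements read $b\ge M\psi_f$. The objective is then proportional to $\|\psi_f\|_m$.

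Let $f^*$ be the affine minimizer of $\mathbb E(Y-f(X))^2$. Its slopes are proportional to the root's row of the inverse covariance matrix.

**Corollary 1.** *In Theorem 1, if $\|f^*\|\le0.99$ and $2|f^*|_1\le1-\rho$, then $|\hat f/M-f^*|_\infty\le C\sqrt\delta$.*

Thus the robust logistic estimator performs least squares whenever the solution fits in an $\ell_1$ ball of radius $(1-\rho)/2$.

## 4 THEORETICAL GUARANTEES

We first give conditions for exact recovery. The threshold must be rescaled, because $\hat f$ grows like $M$.

**Theorem 2.** *Let Assumption 1 hold and let $CN\le\kappa\le\infty$. Suppose that one of the following holds:*

*(a) the graph is a forest, $\lambda<1/2$, and $\rho\le1-2\lambda$ at every root;*

*(b) the graph is arbitrary, $\lambda<1/3$, $\max_{s,t}|J_{st}|\le\eta/(9\lambda^2)$, and $\rho\le1-3\lambda$ at every root.*

*Suppose also that $C(\eta^{-4}\ln n+\eta^{-8})\le m\le c\eta^6n$, and that $M\ge C\eta^{-4}$ at every root. Then with probability at least $1-n^{-2}$, at every root and for every minimizer,*
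$$S=\Big\{j:\ |\hat f_j|\ge\frac\eta2\ln\frac n{\varepsilon\sqrt m}\Big\}.$$

Both parts allow external fields, and neither assumes incoherence. The condition $\rho\le1-a$ holds whenever $\varepsilon\le n^{-a/(1-a)}$. The coupling condition in (b) holds if all edges have magnitude $\eta$, or if $\eta\ge9\lambda^3$. The leading term $\eta^{-4}\ln n$ is the one Li et al. (2022) obtain with the constraint.

The next theorem shows that the constant in (a) is exact, and that the coupling condition in (b) cannot be dropped.

**Theorem 3.** *Let $\kappa=\infty$ and $\lambda\in(0,1)$.*

*(a) For every $\rho_0\in[0,1]$ with $\rho_0>1-2\lambda$, there are a fixed zero-field tree of width at most $\lambda$, a root, and a constant $C'$ with the following property. Add isolated nodes until there are $n$ nodes, and let $C'\ln n\le m\le n/C'$. Then with probability at least $1-n^{-2}$, no minimizer at any radius with $\rho\ge\rho_0$ separates.*

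*(b) There is a fixed zero-field network of width at most $\lambda$, containing cycles, for which the same holds at all radii.*

By part (b), the logarithmic bound of Li et al. (2022, Theorem 3) becomes false at every width if its norm constraint is removed.

For the next statement, a class is *learned* if, for every fixed $\eta>0$, thresholding recovers the graph with probability tending to one as $n\to\infty$, uniformly over members with minimum edge weight at least $\eta$.

**Corollary 2.** *Let $\kappa=\infty$, and consider forests of width at most $\lambda$.*

*(a) If $\lambda<1/2$, they are learned from $O(\ln n)$ samples with $\varepsilon=n^{-2\lambda/(1-2\lambda)}$.*

*(b) If $\lambda>1/2$, they are not learned with $\ln n\ll m\ll n$, even if the radius and threshold are chosen with knowledge of the data and the true graph.*

*(c) Let $\varepsilon=\varepsilon_0/\sqrt m$ and $m=\lceil n^\mu\rceil$, with fixed $\varepsilon_0>0$ and $0<\mu<1$. They are learned if $\mu>4\lambda$, and not learned if $\mu<4\lambda$.*

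## 5 DISCUSSION AND CONCLUSION

On a discrete support, a Wasserstein ball imposes an implicit $\ell_1$ budget, set by the logarithm of the radius. This budget gives logarithmic sample complexity where the continuous relaxation needs linearly many samples. It never exceeds $1/2$, and the loss it accompanies is quadratic, so it cannot replace an explicit constraint in general.

Our results concern this estimator and do not improve on the sample complexity of explicitly constrained methods. They cover binary alphabets and clean data. The constants are large, the hard instances contain very weak edges, and we report no experiments. Theorem 3 and Proposition 1(b) together cover every fixed $\kappa\in(0,\infty]$, but we have no converse for finite $\kappa>cN$. That case, larger alphabets, and the regime $m\asymp n$ remain open.

# Supplementary Material

## A TECHNICAL PROOFS IN SECTION 3

Eq. (3) implies $N\ge c\sqrt n$ and $N\ge c\delta^{-5}$. For $\beta\in\mathbb R^m$, let
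$$G(\beta)=\|\hat{\mathbb E}[\beta\tilde X]\|_1/N.$$
Let $\beta^\flat$ be $\beta$ with all entries of magnitude above $\|\beta\|_m/\delta$ set to zero. Then $\hat{\mathbb E}|\beta-\beta^\flat|\le\delta\|\beta\|_m$.

Let $\mathcal C$ be the class of functions $\max\{0,1-yf(x),u-yf'(x)\}$ with $f,f'$ affine and $\|f\|,\|f'\|,|u|\le A$. Here $A=A(\lambda)$ is a large constant, fixed before $\delta_0$.

**Lemma 1.** *There is an event $\mathcal E_\delta$ of probability at least $1-n^{-3}$ on which the following hold for all $\beta,v\in\mathbb R^m$ and $\phi,\phi'\in\mathcal C$.*

*(a) $c\|\beta\|_m\le G(\beta)\le C\|\beta\|_m$.*

*(b) $\|\beta^\flat\|_m-C\delta\|\beta\|_m\le G(\beta)\le(1+C\delta)\|\beta\|_m+C\delta^2\|\beta\|_\infty$.*

*(c) Some $q$ satisfies $\langle q,\tilde x_i\rangle=v_i$ for all $i$, and $N\|q\|_\infty\le\|v\|_m+C\delta\|v\|_\infty$.*

*(d) $|\hat{\mathbb E}\phi\phi'-\mathbb E\phi\phi'|\le C\delta$. In particular, all first and second moments of spins are accurate to $C\delta$, and each label has frequency at least $1/10$.*

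*Proof.* Let $K(\beta)=\mathbb EG(\beta)$. Each coordinate of $\hat{\mathbb E}[\beta\tilde X]$ is a sum of independent centered variables $\xi_i$ with $|\xi_i|\le2|\beta_i|/m$. Its variance is $w=\|\beta\|_m^2\mathrm{Var}(X_j)/m$. Comparing second and fourth moments gives $K(\beta)\asymp\|\beta\|_m$. Jensen's inequality gives $K(\beta)\ge K(\beta^\flat)$.

The Berry–Esseen bound in Wasserstein distance (Chen et al., 2011) gives
$$\Big|\mathbb E\big|\textstyle\sum_i\xi_i\big|-\sqrt{2w/\pi}\Big|\le C\sum_i\mathbb E|\xi_i|^3/w\le C\|\beta\|_\infty/m.$$
Summing over $j$, we get $|K(\beta)-\|\beta\|_m|\le C\|\beta\|_\infty/\sqrt m\le C\delta^2\|\beta\|_\infty$.

The whole sample is a network of width at most $\lambda$ on $mn$ spins. For $\|\beta\|_m=1$, the squared oscillations of $G(\beta)$ sum to at most $4n/(mN^2)\le C/n$. By Fact 1, $|G(\beta)-K(\beta)|>C_0\delta$ has probability at most $2e^{-cC_0^2\delta^2n}$.

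A $\delta$-net of the unit sphere has at most $(3/\delta)^m\le e^{3\delta^2n}$ points, and $\delta^2n\ge\ln n$. For large $C_0$, the bound therefore holds on the net with probability at least $1-n^{-4}$. Since $G$ is a seminorm, its supremum on the sphere is at most $(1-\delta)^{-1}$ times its maximum on the net. Hence $|G(\beta)-K(\beta)|\le C\delta\|\beta\|_m$ for all $\beta$. This proves (a) and (b).

By (a) and (b), for every $\beta$,
$$\hat{\mathbb E}[\beta v]\le\|\beta^\flat\|_m\|v\|_m+\delta\|\beta\|_m\|v\|_\infty\le(\|v\|_m+C\delta\|v\|_\infty)G(\beta).$$
The compact convex set $\{(\langle q,\tilde x_i\rangle)_i:N\|q\|_\infty\le t\}$ has support function $tG$. This proves (c).

The class $\{yf(x):\|f\|\le A\}$ has Rademacher complexity at most $A\sqrt{2\ln(2n)/m}$. Maxima and products of bounded functions are built from sums and the maps $|\cdot|$ and $(\cdot)^2$, which are Lipschitz on bounded sets. Contraction, symmetrization and McDiarmid's inequality give (d) with probability at least $1-n^{-4}$. ∎

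**Proof of Proposition 1.** (a) If $|f|_\infty=0$, all slopes are tied. Otherwise let $\beta_i=y_i\sigma(-y_if(x_i))\ne0$. Optimality gives $\hat{\mathbb E}\beta=0$ and shows that $\hat{\mathbb E}[\beta\tilde X]$ is supported on the slopes of largest magnitude. This vector has $\ell_1$ norm at least $cN\|\beta\|_m$ and entries at most $2\|\beta\|_m$. Its support therefore has size at least $cN$.

(b) Let $p=\min\{\varepsilon/\kappa,1/2\}$. Flipping each label with probability $p$ shows that the optimal value is at least the binary entropy $H(p)$. If $p=1/2$, then $f=0$ attains it.

Otherwise put $z=\ln\frac{1-p}p$ and $\gamma=z/\kappa$. Consider any $f$ with all margins $y_if(x_i)=z$ and $|f|_\infty\le\gamma$. Since $\ell$ is 1-Lipschitz and $\ell(-z)-z=\ell(z)$, its objective is $pz+\ell(z)=H(p)$.

Let $t=z/(2\max\{1,\kappa\})$. Lemma 1(c) gives $q$ with $\langle q,\tilde x_i\rangle=zy_i-tx_{ij}$ and $\|q\|_\infty\le Cz/N<t/2$. Then $f=tx_j+\langle q,\tilde x\rangle$ is the required minimizer. ∎

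For a minimizer $(\hat f,\gamma)$ of Eq. (2), let $q_j$ be $\hat f_j$ clipped to $[-\gamma,\gamma]$, and put
$$g=\hat f-\langle q,\tilde x\rangle,\qquad b_i=y_i\langle q,\tilde x_i\rangle,\qquad B=N\gamma.$$
By Hölder's inequality,
$$\hat{\mathbb E}[\beta b]\le B\,G(\beta Y)\quad\text{for all }\beta.\tag{4}$$

**Lemma 2.** *(a) $\|b\|_m\le CB$ and $\|g\|\le C(1+B)$.*

*(b) Suppose $B>0$, $\|\beta\|_m=1$ and $\hat{\mathbb E}[\beta b]\ge(1-\tau)B$, where $\delta+\delta^2\|\beta\|_\infty\le\tau\le1$. Then $\hat{\mathbb E}|b/B-\beta|\le C\sqrt\tau$.*

*Proof.* (a) The first bound follows from Eq. (4) and Lemma 1(a). For the second, flip all $j$ with $y_ig_jx_{ij}>0$. If there are $r$ of them, the margin becomes $b_i-2\gamma r+y_ig_0-|g|_1$. Since $\ell(z)\ge-z$, we get $\Lambda_i\ge|g|_1-y_ig_0-b_i$. For one of the two labels the right side equals $\|g\|-b_i$. Average over that label, using $\Lambda_i\geq0$ and $\hat{\mathbb E}\Lambda\le\ln2$.

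(b) Let $\chi=\mathrm{sign}(b/B-\beta)$ and $t=\sqrt\tau$. By Eq. (4) and Lemma 1(b),
$$\hat{\mathbb E}[(\beta+t\chi)b]/B\le\|\beta+t\chi\|_m+C\tau\le1+t\,\hat{\mathbb E}[\beta\chi]+C\tau.$$
Subtracting the hypothesis gives $t\,\hat{\mathbb E}|b/B-\beta|\le C\tau$. ∎

**Proof of Theorem 1.** For each $x$, one label has $\psi_f\ge1$, and one label has $\psi_f\ge\|f\|$. Also $\Phi_\rho(0)=1$. Hence $1/9\le\Phi^*\le1$, and the minimum is attained at some $f$ with $\|f\|\le3$.

*Upper bound.* By Lemma 1(c,d), there is $q'$ with $y_i\langle q',\tilde x_i\rangle=\psi_f(x_i,y_i)$ and $N\|q'\|_\infty\le t:=\sqrt{\Phi^*}+C\delta$. Evaluate Eq. (2) at $M(f+\langle q',\tilde x\rangle)$ and $\gamma'=Mt/N\ge1/N$. There are three kinds of terms in $\Lambda_i$.

- With no flip, the margin is at least $M$, so the term is at most $e^{-M}$.
- With $r\ge1$ feature flips and no label flip, the margin is at least $\rho M-2\gamma'r$. The term is at most $\ln(e^{-2\gamma'r}+e^{-\rho M})$. If $\rho=1$, this is at most $e^{-M}$. Otherwise it is at most $\ln(e^{-2/N}+1/N)\le0$.
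- With a label flip, the term is at most $CM-\gamma'\kappa\le0$.

So $\Lambda_i\le e^{-M}$. Since $\varepsilon=Ne^{-M}$, every minimizer satisfies
$$B+e^M\hat{\mathbb E}\Lambda\le Mt+1\le M(\sqrt{\Phi^*}+C\delta)\le2M.\tag{5}$$

*The sparse part.* By Lemma 2(a), $\|g\|\le CM$. This constant does not depend on $A$, so $A$ can be chosen to put all the functions below in $\mathcal C$.

Let $T$ index the $R=\lceil\delta^{-2}\rceil$ slopes of $g$ of largest magnitude. Put
$$\zeta(x)=\sum_{j\notin T}g_j\tilde x_j/M,\qquad\bar f=g/M-\zeta.$$
Then $\|\bar f\|\le C$, $|\zeta|_1\le C$ and $|\zeta|_\infty\le C\delta^2$. Hence $|\hat f/M-\bar f|_\infty\le2/N+C\delta^2\le C\delta$. By Eq. (1), $\mathbb E\zeta^2\le C\delta^2$.

*Lower bound.* Call $i$ good if $\Lambda_i\le\delta^{-2}Me^{-M}$. By Eq. (5), all but a fraction $2\delta^2$ of the samples are good. We use the implication $\ell(z)\le u\Rightarrow z\ge-\ln u-u$.

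For good $i$, the term with no flip gives
$$b_i/M+y_i(\bar f+\zeta)(x_i)\ge1-C\delta.$$
Next flip the coordinates $j\in T$ with $y_ig_jx_{ij}>0$. Since $e^{-\rho M}=\max\{e^{-M},1/N\}$, the resulting loss is at most $\Lambda_i+2R\gamma\le C\delta^{-2}Me^{-\rho M}$. Using $M\ge\delta^{-2}$ and $e^{-\rho M}\le C\delta^3$, we obtain
$$b_i/M+y_i\bar f_0-|\bar f|_1+y_i\zeta(x_i)\ge\rho-C\delta.$$
Define
$$\phi=\max\{0,\ 1-y(\bar f+\zeta),\ \rho+|\bar f|_1-y(\bar f_0+\zeta)\}\in\mathcal C.$$
For good $i$ we have shown that $\phi_ib_i/M\ge\phi_i^2-C\delta$. The other samples contribute an error of at most $C\delta$, by Cauchy–Schwarz and $\|b\|_m\le CM$. Together with Eq. (4) and Lemma 1(b), this gives
$$M(\|\phi\|_m^2-C\delta)\le\hat{\mathbb E}[\phi b]\le B(\|\phi\|_m+C\delta).\tag{6}$$
Since $|\phi-\psi_{\bar f}|\le|\zeta|$, we have $|\|\phi\|_m^2-\Phi_\rho(\bar f)|\le C\delta$. In particular $\|\phi\|_m\ge c$. Eqs. (5) and (6) now give $\Phi_\rho(\bar f)\le\Phi^*+C\delta$. ∎

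The converse will also need a description of the flat part.

**Lemma 3.** *In the setting of Theorem 1, let $f$ be affine with $\|f\|\le\|\bar f\|$ and $\Phi_\rho(f)\le\Phi^*+C\delta$. Then $B>0$ and*
$$\hat{\mathbb E}\big|b/B-\psi_f/\|\psi_f\|_m\big|\le C\delta^{1/4}.$$

*Proof.* We have $0\le\psi_{(f+\bar f)/2}\le(\psi_f+\psi_{\bar f})/2$. The parallelogram law therefore gives
$$\mathbb E(\psi_f-\psi_{\bar f})^2\le2\Phi_\rho(f)+2\Phi_\rho(\bar f)-4\Phi^*\le C\delta.$$
By Lemma 1(d), $\|\psi_f-\phi\|_m\le C\sqrt\delta$. Eqs. (5) and (6) give $B>0$ and $\hat{\mathbb E}[\phi b]\ge B(\sqrt{\Phi^*}-C\delta)$. Hence $\hat{\mathbb E}[\psi_fb]\ge B(\|\psi_f\|_m-C\sqrt\delta)$. Apply Lemma 2(b). ∎

**Proof of Corollary 1.** The hypotheses give $\psi_{f^*}=1-yf^*(x)$, so $\Phi_\rho(f^*)=\mathbb E(Y-f^*)^2$. For a small constant $t>0$, the function $f=f^*+t(\bar f-f^*)$ has $\|f\|\le1$. Orthogonality and convexity give
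$$\Phi_\rho(f^*)+t^2\mathbb E(\bar f-f^*)^2=\mathbb E(Y-f)^2\le\Phi_\rho(f)\le\Phi_\rho(f^*)+Ct\delta.$$
Eq. (1) finishes the proof. ∎

## B TECHNICAL PROOFS IN SECTION 4

**Proof of Theorem 2.** We verify the hypotheses of Corollary 1, and show that $|f^*_j|\ge5\eta/9$ on $S$ and $|f^*_j|\le4\eta/9$ off $S$. The theorem then follows with $\delta=c\eta^2$ and a union bound over roots, because $\ln(n/(\varepsilon\sqrt m))=M+O(1)$.

(a) For $l\notin S$, the conditional mean $\mathbb E[X_l\mid Y,X_S]$ is constant or affine in one neighbor. The residual of the regression on $X_S$ is thus orthogonal to $X_l$, so $f^*_l=0$.

For $j\in S$, let $r_j$ be the correlation of $Y$ and $X_j$, and let $p_j$ be the slope of $\mathbb E[Y\mid X_j]$. Distinct neighbors $j,l$ have correlation $r_jr_l$. Solving the normal equations gives
$$f^*_j=\frac{p_j}{(1-r_j^2)(1+Q)},\qquad Q=\sum_{l\in S}\frac{r_l^2}{1-r_l^2}.\tag{7}$$

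Summing out the branch at $l$ adds the field $\operatorname{artanh}(\mu_l\tanh J_l)$ to the root. Here $\mu_l$ is the mean of $X_l$ in the branch alone, so $|\mu_l|\le\tanh\lambda$. This field has magnitude at most $|J_l|\tanh\lambda$. Hence $\mathbb E[Y\mid X_j]=\tanh(u+J_jX_j)$ with $|u|+|J_j|\le\lambda$, and
$$|J_j|/\cosh^2\lambda\le|p_j|\le\tanh|J_j|.$$
The same upper bound holds for the slope of $\mathbb E[X_j\mid Y]$. So $r_j^2\le\tanh^2J_j$ and $Q\le\sinh^2\lambda$. Also $(1-r_j^2)(1+Q)\ge1$. Eq. (7) yields
$$0.6|J_j|\le|J_j|/\cosh^4\lambda\le|f_j^*|\le|J_j|.$$
Thus $2|f^*|_1\le2\lambda\le1-\rho$. Finally,
$$\|f^*\|\le|\mathbb EY|+(1+\tanh\lambda)|f^*|_1\le|\theta|+(1+2\tanh\lambda)\sum_j|J_j|<0.97.$$

(b) Let $\mathbf j=(J_j)_j$, $h=\theta+\langle\mathbf j,X\rangle$ and $\Sigma=\mathrm{Cov}X$. Since $\mathbb E[Y\mid X]=\tanh h$, the slope vector of $f^*$ is $\mathbf j-\Sigma^{-1}\mathrm{Cov}(X,h-\tanh h)$.

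Let $p\in\{1,\infty\}$. We have $o_j(h-\tanh h)\le2\lambda^2|J_j|$, and the rows of $\Delta$ sum to at most $3/2$. By Fact 1, the covariance vector has $\ell_p$ norm at most $\frac32\lambda^2\|\mathbf j\|_p$. The matrix $\Sigma$ has diagonal entries at least $8/9$ and absolute off-diagonal row sums at most $1/2$. So $\|\Sigma^{-1}\|_{p\to p}\le18/7$.

The slopes of $f^*$ are therefore within $4\lambda^2\|\mathbf j\|_p$ of $\mathbf j$ in $\ell_p$. For $p=\infty$, this is at most $4\eta/9$. For $p=1$, it gives $|f^*|_1\le13\lambda/9$. Hence $2|f^*|_1\le1-\rho$ and $\|f^*\|\le\lambda+(1+\lambda)|f^*|_1\le79/81$. ∎

The hard instances for Theorem 3 are built from two zero-field *cores*, each with an interval $I$ of values of $\rho$.

- **Tree core.** Take $I=[\rho_0,1]$ and fix $\lambda'$ with $(1-\rho_0)/2<\lambda'<\lambda$. Attach $k$ paths of length two to the root, with all couplings $\lambda'/k$. Here $k$ is a large constant.
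- **Cyclic core.** Take $I=[0,1]$. Join the root and a node $Z$ to each of three nodes $X_1,X_2,X_3$. Attach a leaf to each of these three. All couplings equal $\lambda/4$.

Both cores have width below $\lambda$, and every neighbor of the root carries a leaf.

**Lemma 4.** *In either core, there is no $\rho\in I$ and minimizer $f$ of $\Phi_\rho$ such that $f_l=0$ and $\mathbb E[\psi_fYX_l]=0$ for every non-neighbor $l$.*

*Proof.* Let $f^\circ$ be the least-squares predictor of $Y$ from its neighbors. Its intercept is zero by symmetry.

In the tree core, Eq. (7) gives $|f^\circ|_1=kt/(1+(k-1)t^2)$ with $t=\tanh(\lambda'/k)$. This tends to $\lambda'$. So for large $k$ we have $(1-\rho_0)/2<|f^\circ|_1<1$.

In the cyclic core, $f^\circ=uV$ with $V=X_1+X_2+X_3$ and $0<u\le\lambda/4$. Given the three neighbors, $Y$ and $Z$ are independent with mean $\tanh(\lambda V/4)$. This mean is not linear in $V\in\{\pm1,\pm3\}$, so
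$$\mathbb E[(Y-f^\circ)Z]=\mathbb E(\tanh(\lambda V/4)-uV)^2>0.\tag{8}$$

Suppose that $\rho$ and $f$ exist. Then $\psi_f$ depends only on the root and its neighbors. Given these spins, the leaf at $j$ has mean a nonzero multiple of $X_j$. So $\mathbb E[\psi_fYX_j]=0$ for neighbors $j$ as well. Optimality in $f_0$ gives $\mathbb E[\psi_fY]=0$. Hence $\mathbb E[\psi_fYf]=0$.

Put $\Gamma=Y(f(X)-f_0)+|f|_1\ge0$, so that $\psi_f=\big(1-Yf+(\Gamma-1+\rho)_+\big)_+$. The right derivative of $\frac12\Phi_\rho((1-t)f)$ at $t=0$ is
$$\mathbb E[\psi_fYf]-\mathbb E[\psi_f\Gamma\,\mathbf 1\{\Gamma>1-\rho\}].$$
It is nonnegative, so $\psi_f=0$ wherever $\Gamma>1-\rho$. It follows that $\psi_f=(1-Yf)_+$ everywhere.

Thus $f$ is a stationary point of the convex function $\mathbb E(1-Yf)_+^2$ on affine functions of the neighbors. Since $\|f^\circ\|<1$, this function agrees with the strictly convex square loss near $f^\circ$. So $f=f^\circ$, and $\psi_f=1-Yf^\circ>0$ everywhere.

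Therefore $2|f^\circ|_1=\max\Gamma\le1-\rho$, which is false in the tree core. Also $\mathbb E[(Y-f^\circ)X_l]=0$ for all non-neighbors, which contradicts Eq. (8) in the cyclic core. ∎

**Proof of Theorem 3.** Use the tree core for (a) and the cyclic core for (b). Let $\delta$ be small, depending on the core, on $I$ and on $\lambda$. Attach $D=\lceil\delta^{-2}\rceil$ *weak* leaves to the root, each with coupling $\delta/D$, and add the isolated nodes. The width stays below $\lambda$, the law of the core is unchanged, and $\tilde X=X$.

We work on $\mathcal E_\delta\cap\mathcal E_{\delta'}$, where $\delta'$ is chosen in Step 4. The constant $C'$ is chosen so that Eq. (3) holds for both accuracies. Constants $C_\delta$ may depend on $\delta$, while constants $C$ do not.

Suppose that a minimizer $\hat f$ separates. Then $\gamma>0$, since at $\gamma=0$ we have $\Lambda_i=\ell(y_i\hat f_0-|\hat f|_1)$ and all optimal slopes vanish. Let $s_j=\mathrm{sign}\,\hat f_j$.

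*Step 1: optimality conditions.* For a maximizer $x$ in $\Lambda_i$, write $a=a_i(x)=\sigma(-y_i\hat f(x))$. Call $j$ *flipped* if $x_j\ne x_{ij}$. Comparing $x$ with the point that differs from it only at $j$, and using convexity of $\ell$, gives
$$j\text{ flipped}\Rightarrow a\,y_i\hat f_jx_{ij}\ge\gamma,\qquad j\text{ not flipped}\Rightarrow a\,y_i\hat f_jx_{ij}\le\gamma.\tag{9}$$
Optimality in $f$ gives probability distributions $\pi_i$ on the maximizers with $\sum_{i,x}\pi_i(x)a_i(x)y_ix=0$. Define
$$\bar a=\frac1m\sum_{i,x}\pi_i(x)a_i(x),\qquad\nu(i,x)=\frac{\pi_i(x)a_i(x)}{m\bar a},\qquad\alpha_i=m\sum_x\nu(i,x).$$
Then $\nu$ is a probability distribution, $\hat{\mathbb E}\alpha=1$, and $\mathbb E_\nu[y_ix_j]=0$. By Eq. (9),
$$\hat{\mathbb E}[\alpha YX_j]=2s_j\,\nu(j\text{ flipped}).\tag{10}$$
A coordinate that is ever flipped has $q_j=s_j\gamma$. Hence $\hat{\mathbb E}[\alpha b]=B\,G(\alpha Y)$.

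*Step 2: the weights $\alpha$ are nearly proportional to $b$.* Consider a maximizer with margin $z$ and $r$ flips. It satisfies $\ell(z)-2\gamma r\ge\ell(y_i\hat f(x_i))>0$. So $z\le b_i+\|g\|$, and
$$\ln(1/a)=z+\ell(z)\ge z+2\gamma r\ge b_i-\|g\|.$$
That is, $\sigma(-b_i-\|g\|)\le a\le e^{\|g\|-b_i}$.

By Lemma 2(a), at least half of the samples have $|b_i|\le CB$. Therefore
$$\bar a\ge e^{-C(1+B)},\qquad\alpha_i\le e^{C(1+B)}\min\{1,e^{-b_i}\}.\tag{11}$$
Treating $B\le1$ and $B>1$ separately, we find a constant $C_1$ such that $\alpha_i>C_1$ implies $b_i\le C_1B$. Hence
$$c\|\alpha\|_m\le G(\alpha Y)=\hat{\mathbb E}[\alpha b]/B\le C_1\hat{\mathbb E}|b|/B+C_1\le C.$$

The entries removed in $\alpha^\flat$ exceed $1/\delta>C_1$, and $\hat{\mathbb E}|\alpha-\alpha^\flat|\le C\delta$. By Lemma 1(b),
$$\hat{\mathbb E}[\alpha^\flat b]/B\ge G(\alpha Y)-C\delta\ge\|\alpha^\flat\|_m-C\delta.$$
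Put $t=\|\alpha^\flat\|_m\in[1/2,C]$. Lemma 2(b), applied to $\alpha^\flat/t$, gives
$$\hat{\mathbb E}|\alpha-tb/B|\le C\sqrt\delta.\tag{12}$$

*Step 3: non-neighbors are rarely flipped.* Let $\mathcal A$ be the set of pairs $(i,x)$ in which some non-neighbor is flipped. On $\mathcal A$, separation and Eq. (9) give $a|\hat f_j|>\gamma$ for all $j\in S$. By Eq. (9) again, $s_jy_ix_j=-1$ there for all $j\in S$. Off $\mathcal A$ we still have $s_jy_ix_j\le s_jy_ix_{ij}$.

Let $U=D^{-1}\sum_{j\text{ weak}}s_jYX_j$. Lemma 1(d) gives $\|U\|_m^2\le1/D+(\delta/D)^2+C\delta\le C\delta$. Averaging $\mathbb E_\nu[s_jy_ix_j]=0$ over the weak leaves yields
$$\nu(\mathcal A)\le\hat{\mathbb E}[\alpha|U|]\le C\sqrt\delta.$$
By Eq. (10),
$$|\hat{\mathbb E}[\alpha YX_l]|\le C\sqrt\delta\quad\text{for all }l\notin S.\tag{13}$$

*Step 4: the case $M<\delta^{-2}$.* Since $Be^{-M}=\gamma\varepsilon\le\ln2$, Lemma 2(a) and Eq. (11) bound $B$, $\|g\|$ and $1/\bar a$ by $C_\delta$.

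If $\hat f_j\neq0$, the event $s_jy_ix_j=1$ has $\nu$-probability $1/2$. On this event $j$ is not flipped, so $a\le\gamma/|\hat f_j|$. Hence $|\hat f|_\infty\le2\gamma/\bar a\le C_\delta/N$. By Eq. (1) and Lemma 1(d) on $\mathcal E_{\delta'}$,
$$\|g-g_0\|_m^2\le C|g|_1|g|_\infty+C\delta'|g|_1^2\le C_\delta(1/N+\delta').$$

The difference $a-\sigma(-y_i\hat f(x_i))$ is nonnegative. It is at most $2|S||\hat f|_\infty$ off $\mathcal A$, and at most $a$ on $\mathcal A$. Recall that $N\ge c\delta'^{-5}$. For $\delta'$ small enough, we conclude that
$$\hat{\mathbb E}\big|\alpha-\sigma(-b-Yg_0)/\bar a\big|\le\nu(\mathcal A)+C_\delta(1/N+\delta')^{1/2}\le C\sqrt\delta.$$

For each label $y$, the map $u\mapsto tu/B-\sigma(-u-yg_0)/\bar a$ has slope at least $t/B$ and a root $u_y>0$. The last display and Eq. (12) give $\hat{\mathbb E}|t(b-u_Y)/B|\le C\sqrt\delta$. Hence $\hat{\mathbb E}|\alpha-tu_Y/B|\le C\sqrt\delta$.

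Write $tu_Y/B=w_0+w_1Y$. Since $\hat{\mathbb E}\alpha=1$ and both labels are frequent, $|w_1|\le C$ and $|w_0-1|\le C\sqrt\delta$. Eq. (13) now gives $|\mathbb E[YX_l]|\le C\sqrt\delta$ for all $l\notin S$. For small $\delta$ this is false, because the leaves of the core have a fixed positive correlation with $Y$.

*Step 5: the case $M\ge\delta^{-2}$ and $\rho\in I$.* Take $\bar f$ from Theorem 1, and obtain $f$ by deleting its slopes outside the core. The model is within total variation $\delta$ of the law in which all spins outside the core are fair and independent. Jensen's inequality under that law gives
$$\Phi_\rho(f)\le\Phi_\rho(\bar f)+C\delta\le\Phi^*+C\delta.$$
In particular, $f$ minimizes $\Phi_\rho$ on the core up to $C\delta$.

For every non-neighbor $l$ in the core, Lemma 3, Eqs. (12) and (13), and Lemma 1(d) give
$$|\mathbb E[\psi_fYX_l]|\le C\delta^{1/4}.$$
Separation gives $|\hat f_l|\le\min_{j\text{ weak}}|\hat f_j|\le\gamma+|g|_1/D\le C\delta M$. Hence $|f_l|\le C\delta$.

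The pairs $(\rho,f)$ with $\rho\in I$, $f$ affine on the core and $\|f\|\le C$ form a compact set that does not depend on $\delta$. If such pairs satisfied these bounds for arbitrarily small $\delta$, a limit point would contradict Lemma 4. So for small $\delta$ this case is impossible too. ∎

**Proof of Corollary 2.** Part (a) follows from Theorem 2(a), since $N\le n$ and $M\to\infty$. Part (b) is Theorem 3(a) with $\rho_0=0$, applied to a width in $(1/2,1)$ that is at most $\lambda$.

In part (c), $M=\ln n+O(1)$ and $1-\rho=\ln(1/\varepsilon)/M\to\mu/2$. If $\mu>4\lambda$, Theorem 2(a) applies for large $n$. If $\mu<4\lambda$, we may assume $\lambda<1/2$ by passing to a subclass. Then apply Theorem 3(a) with $1-2\lambda<\rho_0<1-\mu/2$. ∎
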